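\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Lower bounds and matching shortcuts for Hommel's procedure on random $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest known exact shortcut for Hommel's procedure takes linear time on $m$ sorted $p$-values. We determine how far this can be improved, by algorithms that are correct on every input, when the $p$-values are sampled independently from a fixed, regular, strictly decreasing density. Hommel's function $h(\alpha)$ can then be found for all $\alpha$ in time of order $m^{2/3}$ and, if the density grows fast enough at zero, for one $\alpha$ in time of order $m^{1/3}$. We prove that both orders are optimal. For unsorted $p$-values the optimal cost of the whole function, in a comparison model, is asymptotic to $\frac23 m\log_2 m$. On sorted $p$-values from a beta-uniform mixture, counting Hommel's rejections takes a positive power of $m$ steps, while counting Hochberg's takes logarithmic time.
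\end{abstract}

\section{Introduction}

The procedure of \citet{Hommel1988} controls the familywise error rate by closed testing \citep{Marcus1976} with the local test of \citet{Simes1986}. Its central quantity is $h(\alpha)$, the size of the largest intersection hypothesis that is not rejected at level $\alpha$. This number takes the place of the Bonferroni factor $m$. It is also a confidence bound for the number of true hypotheses, and the starting point for simultaneous bounds on false discovery proportions \citep{Goeman2019}.

Hommel's own algorithm needs quadratic time. \citet{Meijer2017} showed that the whole function $h$, and with it all adjusted $p$-values, can be found in $O(m\log m)$ time, the same as for the conservative procedure of \citet{Hochberg1988}. Using a convex hull, \citet{Meijer2019} reduced the work after sorting to $O(m)$. In the worst case this cannot be improved, as we will confirm. The worst case, however, is a very regular configuration, unlike a random sample of $p$-values.

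We determine the optimal cost for independent, identically distributed $p$-values. The distribution is used only to measure cost: our algorithms are exact on every input, and our lower bounds concern algorithms that must work on every input. Suppose that the $p$-values are sorted, and that their density is strictly decreasing and satisfies the regularity condition of Section~\ref{sec_random}. Then the function $h$ costs $m^{2/3}$. Suppose also that the expected number $r_m$ of $p$-values below $1/m$ grows faster than $\log^4 m$. Then a single value $h(\alpha)$ costs $m^{1/3}$, and the number of rejections costs $\min(r_m^{1/2}, m^{1/3})$. In each case the running time of an algorithm matches, without logarithmic loss, a lower bound on the number of $p$-values that must be read. For unsorted $p$-values we find the optimal leading constant in a comparison model that contains the algorithm of \citet{Meijer2017}. Table~\ref{tab} shows the results for the distribution used in their simulation.

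\begin{table}[!ht]
\centering
\begin{tabular}{llcc}
\hline
Input & Task & Hommel (optimal) & Hochberg (upper bound)\\
\hline
sorted & the function $h$ & $m^{2/3}$ & \\
sorted & one value $h(\alpha)$ & $m^{1/3}$ & \\
sorted & number of rejections & $m^{1/4}$ & $\log m$\\
unsorted & adjusted $p$-values & $\frac23 m\log_2 m$ & $m$\\
\hline
\end{tabular}
\caption{Orders of cost, in probability, for independent squared uniform $p$-values. The last row refers to the comparison model of Section~\ref{sec_lower}, in which the constant $\frac23$ is exact.} \label{tab}
\end{table}

The closest earlier result outside multiple testing is due to \citet{Odlyzko1995}, who showed that finding the maximum of an $n$-step simple random walk with certainty takes of order $n^{1/2}$ probes on average. Our algorithms are branch-and-bound searches of the kind used there and in Lipschitz optimization, where cost is governed by a sum of reciprocal gaps \citep{Hansen1991}. Instance-optimal convex hull algorithms are known for given points \citep{Afshani2017} and for points known to lie in given regions \citep{deBerg2025}. Our problem differs from these because one coordinate of each point is the rank of the other.

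Section~\ref{sec_hull} describes Hommel's procedure geometrically. Sections~\ref{sec_lower} and~\ref{sec_alg} give lower bounds and algorithms for a fixed input. Sections~\ref{sec_random} to~\ref{sec_unsorted} evaluate them on random input. Section~\ref{sec_any} shows that no continuous distribution makes $h$ cost more than $m^{2/3}$ on sorted input, up to logarithms, as long as the smallest $p$-value is at least a fixed power of $1/m$.

\section{Hommel's procedure and the lower convex hull} \label{sec_hull}

Let $m\geq2$, let $0<p_1\leq\ldots\leq p_m\leq1$ be the $p$-values, and put $p_0=0$. Ties are allowed. The Simes test rejects the intersection of the $k$ hypotheses with the largest $p$-values if and only if $\alpha\geq\alpha_k$, where
\[
\alpha_k=\min_{i>m-k}\frac{k\,p_i}{i-m+k}.
\]
As $k$ grows, each term weakly decreases and more terms enter, so $p_m=\alpha_1\geq\ldots\geq\alpha_m$. We have $h(\alpha)=\#\{k\colon\alpha_k>\alpha\}$, and Hommel's procedure rejects $R_\alpha=\{i\colon h(\alpha)p_i\leq\alpha\}$ \citep{Hommel1988, Meijer2017}. The adjusted $p$-values are therefore
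\begin{equation} \label{eq_adj}
\tilde p_i=\max_{1\leq k\leq m}\min(kp_i,\alpha_k).
\end{equation}

Let $L$ be the greatest convex minorant on $[0,m]$ of the points $(i,p_i)$, $0\leq i\leq m$. It is strictly increasing. Since $\alpha_k/k$ is the slope of the tangent from $(m-k,0)$ to $L$, the vertices of $L$ determine $h$, and any $\alpha_k$, $h(\alpha)$ or $\tilde p_i$ follows from them by bisection. We will report $h$ in this form.

For $\lambda>0$ let $b(\lambda)=\max_{0\leq l\leq m}(l-p_l/\lambda)$, so that $x\mapsto\lambda\{x-b(\lambda)\}$ is the supporting line of $L$ with slope $\lambda$. For $1\leq i\leq m$ we measure the horizontal \emph{gaps} from $(i,p_i)$ to this line and to $L$ by
\[
\delta_i(\lambda)=b(\lambda)-i+p_i/\lambda,\qquad
d_i=\max\big\{d\in\{0,\ldots,m-i\}\colon L(i+d)\leq p_i\big\}.
\]
The line lies below $L$, so $d_i\leq\delta_i(\lambda)$ for every $\lambda$.

For a fixed $0<\alpha<1$ let $M=\#\{i\colon p_i>\alpha\}$. If $M=0$ then $h(\alpha)=0$. Otherwise $\alpha_k\leq\alpha$ is equivalent to $k\geq\eta$, where
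\begin{equation} \label{eq_eta}
\eta=\min_{1\leq i\leq m}\eta_i,\qquad \eta_i=\frac{m-i}{1-p_i/\alpha}\ \text{ if } p_i<\alpha,\qquad \eta_i=\infty\ \text{ otherwise}.
\end{equation}
Hence $h(\alpha)=\min(m,\lceil\eta\rceil-1)$. We call $\alpha$ \emph{nontrivial} if $M\geq1$ and $\eta\leq m$. In that case the line through $(m-\eta,0)$ and $(m,\alpha)$ supports $L$, and we write
\[
\delta_i=\delta_i(\alpha/\eta)=m-i-\eta(1-p_i/\alpha).
\]

\section{Lower bounds for a given input} \label{sec_lower}

We consider four \emph{tasks} $T(p)$: the vector $(\alpha_1,\ldots,\alpha_m)$, which is equivalent to the function $h$; the value $h(\alpha)$; the number $|R_\alpha|$; and the vector $(\tilde p_1,\ldots,\tilde p_m)$. Each is monotone in $p$. Therefore, if $q\leq q'\leq p$ are sorted vectors and $T(q)=T(p)$, then $T(q')=T(p)$.

Define the \emph{slack} $g_i$ of a task as the largest $g\in\{0,\ldots,m-i\}$ for which lowering $p_{i+1},\ldots,p_{i+g}$ to $p_i$ leaves $T$ unchanged. Write $e_i=i+g_i$. By monotonicity of $T$ we have $e_1\leq\ldots\leq e_m$.

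For sorted input we count the entries of $p$ that an algorithm reads. Its output may take any form that determines $T(p)$ without further access to the data. The next lemma is an instance of the block sensitivity argument of \citet{Nisan1991}.

\begin{lemma} \label{lem_reads}
Suppose that a randomized algorithm finds $T$ with probability at least $2/3$ on every sorted input. For every $p$ and every $w\geq0$, its expected number of reads on $p$ is at least
\[
\frac13\Big(\frac{\#\{i\colon g_i\leq w\}}{w+1}-1\Big).
\]
\end{lemma}

\begin{proof}
Put $i_1=1$ and $i_{t+1}=e_{i_t}+1$, until $i_{N+1}=m+1$. For $t<N$, lowering the $p$-values with indices in $(i_t,i_{t+1}]$ to $p_{i_t}$ changes $T$. The algorithm must therefore read from this block with probability at least $1/3$. The blocks are disjoint, so it makes at least $(N-1)/3$ reads in expectation. If $i_t\leq i<i_{t+1}$ and $g_i\leq w$, then $e_{i_t}-w\leq e_i-w\leq i\leq e_{i_t}$. Hence $\#\{i\colon g_i\leq w\}\leq N(w+1)$.
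\end{proof}

For unsorted input $x_1,\ldots,x_m$ we use the following \emph{comparison model}. A test of the form $ax_j\leq a'x_l+a''$, with $a,a'\geq0$, costs 1. Reading a value $x_j$ in full costs $\log_2m$. All calculations on the information obtained are free. Each output is either a calculated number or a positive multiple of a named $x_j$. The algorithm of \citet{Meijer2017}, preceded by a comparison sort, works in this model without any reads.

\begin{lemma} \label{lem_comp}
Suppose that an algorithm in the comparison model, possibly randomized, always finds $T$. Let $x$ be a uniformly random permutation of distinct values $p_1<\ldots<p_m$. With probability at least $1-2^{-m}$ the cost is at least
\[
\sum_{i=1}^m\log_2\frac{m}{1+g_i}-3m.
\]
\end{lemma}

\begin{proof}
Fix the random bits, and group the permutations by the sequence of answers that the algorithm receives. Let $G$ be a group and $y$ the coordinatewise minimum of its members. The set of inputs that give a particular answer to a test or a read is closed under coordinatewise minima, so $y$ produces the same answers. If an output is a multiple of $x_j$, then $x_j$ is constant on $G$, because $T$ is, and thus equals $y_j$. The sorted version $q$ of $y$ therefore satisfies $T(q)=T(p)$. Also, $q\leq p$.

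If $e_i<m$ and $q_{e_i+1}\leq p_i$, then lowering $p_{i+1},\ldots,p_{e_i+1}$ to $p_i$ gives a vector between $q$ and $p$, contradicting the definition of $g_i$. So at most $e_i$ coordinates of $y$ are at most $p_i$. In every member of $G$ the values $p_1,\ldots,p_i$ occupy such coordinates. Placing $p_1,p_2,\ldots$ in turn, we find $|G|\leq\prod_i(e_i-i+1)=\prod_i(1+g_i)$.

A test has two possible answers and a read at most $m$. By Kraft's inequality, at most $2^s$ groups have cost at most $s$. The cost is thus at most $s$ with probability at most $2^s\prod_i(1+g_i)/m!$. Now use $m!\geq(m/4)^m$.
\end{proof}

To apply these lemmas we bound the slacks by the gaps.

\begin{lemma} \label{lem_slack}
\begin{enumerate}
\item For the function $h$ we have $g_i\leq d_i+1$.
\item For the adjusted $p$-values we have $g_i\leq\delta_i(p_j)+1$ for every $1\leq j\leq i$.
\item Let $\alpha$ be nontrivial. For $h(\alpha)$ we have $g_i\leq\delta_i+1$. For $|R_\alpha|$ we have $g_i\leq\delta_i+\eta-\alpha/p_j$ for every $j\notin R_\alpha$.
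\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $x=i+d_i+1$. The claim is trivial unless $x<m$. Take a supporting line of $L$ at $x$, with slope $\lambda$, and let $b=b(\lambda)$. Then $p_i<L(x)=\lambda(x-b)$. For $k=m-\lceil b\rceil$ we have $\alpha_k\geq k\lambda$. After $p_{i+1},\ldots,p_{x+1}$ are lowered to $p_i$, we have $\alpha_k\leq kp_i/(x+1-\lceil b\rceil)<k\lambda$.

For the second part, let $\lambda=p_j$ and $b=b(\lambda)$. If $k\leq m-b$ then $\alpha_k\geq k\lambda$. If $k>m-b$ and $l$ attains the maximum that defines $b$, then
\[
\alpha_k\leq\frac{kp_l}{l-m+k}\leq\frac{(m-b)p_l}{l-b}=(m-b)\lambda.
\]
By (\ref{eq_adj}), $m-b-1<\tilde p_j/p_j\leq m-b$. Lowering the $g\geq\delta_i(\lambda)+1$ values after $p_i$ leaves $p_j$ intact and raises $b$ by at least 1, so it changes $\tilde p_j$.

For the third part, lower $g\geq\delta_i+\sigma$ values, where $\sigma>0$. Then $0\leq m-i-g\leq\eta(1-p_i/\alpha)-\sigma$. It follows that $p_i<\alpha$, that $\sigma<\eta$, and that $m-i-g\leq(\eta-\sigma)(1-p_i/\alpha)$. The new point $(i+g,p_i)$ therefore gives $\alpha_k\leq\alpha$ for all $k\geq\eta-\sigma$, so the new $h(\alpha)$ is less than $\eta-\sigma$. With $\sigma=1$ this changes $h(\alpha)$. With $\sigma=\eta-\alpha/p_j$, which is positive for $j\notin R_\alpha$, it brings $j$ into $R_\alpha$.
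\end{proof}

For $p_i=(i/m)^2$ all $d_i$ are zero. In the worst case the function $h$ thus requires of order $m$ reads on sorted input, and cost $m\log_2m-O(m)$ on unsorted input.

\section{Shortcuts that skip $p$-values} \label{sec_alg}

Reading $p_a$ gives a lower bound for all later $p$-values, which may show that a whole block $[a,a+w)$ of indices is irrelevant. The following algorithm keeps the left endpoints of the remaining blocks in an ordered list $A$, and halves the blocks in each round. A read or an arithmetic operation takes unit time.

\begin{quote}
\textbf{Algorithm 1.} Finding the vertices of $L$
\begin{tabbing}
\enspace Initialize $A=\{0\}$ and $w=2^{\lceil\log_2m\rceil}$\\
\enspace While $w>1$\\
\qquad Halve $w$, and for each $a\in A$ with $a+w<m$ add $a+w$ to $A$\\
\qquad Find the greatest convex minorant $L_A$ of $(a,p_a)$, $a\in A\cup\{m\}$\\
\qquad Delete each $a\in A$ with $a+w\leq m$ and $p_a>L_A(a+w)$\\
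\enspace Return the vertices of $L_A$
\end{tabbing}
\end{quote}

Its cost is governed by
\[
V=\sum_{i=1}^m\frac1{1+d_i}.
\]

\begin{lemma} \label{lem_alg1}
Algorithm 1 returns the vertices of $L$ in $O(V)$ time.
\end{lemma}

\begin{proof}
Call $i$ a contact if $p_i=L(i)$. If $a$ is deleted and $a\leq i<a+w$, then $p_i\geq p_a>L(a+w)\geq L(i)$. So every contact $i<m$ stays in a block, and $L_A=L$ when $w=1$.

In each round $L_A(x)\leq L(x+w)$ for $0\leq x\leq m-w$. To see this, write $(x+w,L(x+w))$ as a convex combination of two contact points, and replace each contact other than $m$ by the left endpoint of its block. This gives a point on or above the graph of $L_A$ with abscissa at least $x$ and ordinate at most $L(x+w)$. The claim follows because $L_A$ is increasing.

If $w\leq a\leq m-2w$ and $a$ survives the round, it follows that $p_a\leq L(a+2w)$. Then $d_i<3w$ for all $a-w<i\leq a$. The elements of $A$ are multiples of $w$, so at most $3+\#\{i\colon d_i<3w\}/w$ of them survive. The hull of ordered points takes linear time, so the time of a round is linear in the number of survivors of the previous round. Summing over the powers of two $w$ gives $O(\log m+V)$. Finally, $V\geq\log m$ because $d_i\leq m-i$.
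\end{proof}

We have $V=\sum_{w\geq1}\#\{i\colon d_i<w\}/\{w(w+1)\}$. By Lemmas~\ref{lem_reads} and~\ref{lem_slack}, if any algorithm for $h$ makes $N$ reads on a given input, Algorithm 1 takes $O\{(N+1)\log m\}$ time on that input.

For a single level we first find $M$ by bisection. If $M=0$ then $h(\alpha)=0$. If $M\geq1$ and $p_1\geq\alpha$ then $h(\alpha)=m$. Otherwise we proceed as follows.

\begin{quote}
\textbf{Algorithm 2.} Finding $\eta$
\begin{tabbing}
\enspace Initialize $A=\{1\}$ and $w=2^{\lceil\log_2m\rceil}$\\
\enspace While $w>1$\\
\qquad Halve $w$, and for each $a\in A$ with $a+w\leq m$ add $a+w$ to $A$\\
\qquad Set $\eta_A=\min_{a\in A}\eta_a$\\
\qquad Delete each $a\in A$ with $m-a-w>\eta_A(1-p_a/\alpha)$\\
\enspace Return $\eta_A$
\end{tabbing}
\end{quote}

\begin{lemma} \label{lem_alg2}
Algorithm 2 returns $\eta$, and $\eta\leq\eta_A\leq\eta(1+w/M)$ in every round. If $\alpha$ is nontrivial, $\beta=m/M$ and $w_0\geq1$, the rounds with $w\geq w_0$ take time
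\[
O\Big(\log m+\beta\sum_{i=1}^m\frac1{w_0+\delta_i}\Big).
\]
\end{lemma}

\begin{proof}
Let $\eta_l=\eta$ and let $[a,a+w)$ be the block of $l$. Then $m-a-w<m-l=\eta(1-p_l/\alpha)\leq\eta_A(1-p_a/\alpha)$, so this block is never deleted. Moreover $\eta_a\leq\eta\{1+w/(m-l)\}$ and $m-l\geq M$. This proves the first statement.

If $\alpha$ is nontrivial, every survivor $a$ has $\delta_a\leq w+\eta_A-\eta\leq(\beta+1)w$. Since $\delta_{i-1}\leq\delta_i+1$, at most $1+\#\{i\colon\delta_i\leq(\beta+2)w\}/w$ elements survive. Now sum over the powers of two $w\geq w_0$.
\end{proof}

If only $|R_\alpha|$ is wanted we may stop early. After each round we count by bisection the rejections that would result from $\eta=\eta_A/(1+w/M)$ and from $\eta=\eta_A$, and stop if the counts agree. This adds $O(\log^2m)$ time. For nontrivial $\alpha$ the counts agree as soon as no $\alpha/p_j$ lies within $\beta w+1$ of $\eta$.

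\section{The gaps of random $p$-values} \label{sec_random}

From now on $p_1,\ldots,p_m$ are the order statistics of an independent sample from a continuous distribution $F$. We call $F$ \emph{regular} if its quantile function $Q$ is an increasing bijection of $[0,1]$, twice continuously differentiable on $(0,1)$ with $Q'>0$, and for some $\gamma<\infty$
\begin{equation} \label{eq_regular}
0<u(1-u)\frac{Q''(u)}{Q'(u)}\leq\gamma,\qquad 0<u<1.
\end{equation}
The left inequality says that the density $f$ has a negative derivative. The right one is the condition of \citet{Csorgo1978}. Constants $c,C>0$ may change from line to line and may depend on $F$ and $\alpha$, but not on $m$.

Let $r_m=mF(1/m)$. The beta-uniform mixtures $F(x)=\pi_0x+(1-\pi_0)x^\nu$, with $0\leq\pi_0<1$ and $0<\nu<1$, are regular with $r_m\asymp m^{1-\nu}$. The squared uniform distribution has $\pi_0=0$ and $\nu=1/2$. The two-groups model for one-sided normal tests with a fixed positive shift is also regular, and there $r_m$ grows faster than any power of $\log m$.

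For $v\leq u\leq1/2$, (\ref{eq_regular}) gives $Q'(u)(v/u)^{2\gamma}\leq Q'(v)\leq Q'(u)$. Integrating over $v$, we obtain $Q(u)\asymp uQ'(u)$, that is $xf(x)\asymp F(x)$ near zero, and also $Q(v)\geq cv^{1+2\gamma}$. Since $F$ is concave, it follows that for some $\rho>0$
\begin{equation} \label{eq_density}
f(x)\asymp r_m\ \text{ when } x\asymp1/m,\qquad r_m=O(m^{1-2\rho}).
\end{equation}

The typical gap is of order $m^{1/3}$, as is familiar from the theory of concave majorants \citep{Kiefer1976}. To bound $V$ we must show that much smaller gaps are rare. We start from a standard type of estimate for random walks.

\begin{lemma} \label{lem_walk}
Let $S_t$ be a random walk with standard exponential steps, and let $W_t=S_t-t$ for all $t$ or $W_t=t-S_t$ for all $t$. For $x\geq1$ and $\varepsilon\geq2n^{-1/2}$,
\[
\Prob(W_t\geq-x-\varepsilon t\text{ for all }t\leq n)\leq Cx\varepsilon.
\]
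\end{lemma}

\begin{proof}
Let $I=\inf_{t\geq0}(W_t+\varepsilon t)$, which is integrable, and let $\phi(x)=\Prob(I\geq-x)$. If $X$ is an independent copy of $W_1+\varepsilon$, then $\min(0,X+I)$ has the law of $I$. Hence
\[
\varepsilon=\E(X+I)^+\geq\phi(1/2)\,\E(X-1/2)^+\geq c\,\phi(1/2).
\]
By the strong Markov property $\phi$ is subadditive, so $\phi(x)\leq Cx\varepsilon$. By the H\'ajek--R\'enyi inequality, the event that $W_t\geq-\varepsilon t$ for all $t>n$ has probability at least $1-2/(n\varepsilon^2)\geq1/2$. This event and the one in the lemma are both increasing in the steps of $W$, and together they imply $I\geq-x$. By Harris's inequality the probability in the lemma is at most $2\phi(x)$.
\end{proof}

\begin{lemma} \label{lem_rare}
Let $k=\min(i,m+1-i)$. Then $\E(1+d_i)^{-1}\leq Ck^{-1/3}$ if $F$ is regular, and $\E(1+d_i)^{-1}\leq Ck^{-1/2}$ if $F$ is uniform.
\end{lemma}

\begin{proof}
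We may assume that $k$ is large. Let $n=\lfloor k^{2/3}/2\rfloor$ in the regular case and $n=\lfloor k/2\rfloor$ in the uniform case. Since $\E(1+d_i)^{-1}=\sum_{v\geq1}\Prob(d_i<v)/\{v(v+1)\}$, it suffices to show that
\[
\Prob(d_i<v)\leq C(v/\sqrt n)^{3/2}=Cz^{-6},\qquad\text{where } z=(\sqrt n/v)^{1/4},
\]
for integers $1\leq v\leq\sqrt n$.

If $d_i<v$ then $p_i<L(i+v)$. A supporting line at $i+v$, with slope $\lambda$, gives $p_{i+t}-p_i\geq\lambda(t-v)$ and $p_i-p_{i-t}\leq\lambda(t+v)$ for $1\leq t\leq n$. Write $p_j=Q(U_j)$ with $U_j=\Gamma_j/\Gamma_{m+1}$, where $\Gamma$ is a random walk with standard exponential steps. The walks $S_t=\Gamma_{i+t}-\Gamma_i$ and $S'_t=\Gamma_i-\Gamma_{i-t}$ are independent. By convexity of $Q$,
\begin{equation} \label{eq_two}
S_t\geq\mu(t-v),\qquad S'_t\leq\mu'(t+v),\qquad 1\leq t\leq n,
\end{equation}
where $\mu=\lambda\Gamma_{m+1}/Q'(U_{i+n})$ and $\mu'=\lambda\Gamma_{m+1}/Q'(U_{i-n})\geq\mu$.

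By Markov's inequality for sixth moments, outside an event of probability $Cz^{-6}$ both $S_n$ and $S'_n$ are within $z\sqrt n$ of $n$, and both $\Gamma_{i-n}$ and $\Gamma_{m+1}-\Gamma_{i+n}$ exceed $k/4$. Suppose this is so. In the regular case, integrating (\ref{eq_regular}) gives
\[
\log\frac{\mu'}{\mu}\leq\gamma\log\frac{\Gamma_{i+n}}{\Gamma_{i-n}}+\gamma\log\frac{\Gamma_{m+1}-\Gamma_{i-n}}{\Gamma_{m+1}-\Gamma_{i+n}}\leq\frac{Cn}{k}\leq\frac C{\sqrt n}.
\]
In the uniform case $\mu'=\mu$. Taking $t=n$ in (\ref{eq_two}) now shows that $\mu$ and $\mu'$ are both within $\varepsilon=Cz/\sqrt n$ of 1, where we take $C\geq2$. Consequently $S_t-t$ and $t-S'_t$ are both at least $-2v-\varepsilon t$ for all $t\leq n$. By independence and Lemma~\ref{lem_walk}, this has probability at most $C(v\varepsilon)^2\leq Cz^{-6}$.
\end{proof}

The next lemma says that the gaps to a supporting line follow a parabola, up to an error of order $m^{1/3}$. Its proof uses the peeling argument of \citet{Kim1990}. Write $p_i=Q(U_i)$, with $U_0=0$, and let $D(v)=\#\{i\geq1\colon U_i\leq v\}-mv$. Then $i=mU_i+D(U_i)$ almost surely, and $\|D\|=\sup_v|D(v)|$ satisfies $\E\|D\|^2\leq Cm$.

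\begin{lemma} \label{lem_parabola}
Let $F$ be regular and $0<u<1$. There is a random variable $Z\geq0$ with $\E Z\leq Cm^{1/3}$ such that, for all $i$ and all $\lambda>0$,
\[
c\,\frac{(i-mu)^2}{m}-Z-\frac{C\xi^2}{m}\ \leq\ \delta_i(\lambda)\ \leq\ C\,\frac{(i-mu)^2}{m}+Z+\frac{C\xi^2}{m},
\]
where $\xi=m/Q'(u)-1/\lambda$. The constants are uniform for $u$ in compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
Let $B(v)=\{Q(v)-Q(u)\}/Q'(u)-(v-u)$. For some $\kappa>0$ and all $0\leq v\leq1$ we have $3\kappa(v-u)^2\leq B(v)\leq C(v-u)^2$ and $|Q(v)-Q(u)|\leq C|v-u|$. Put
\[
Z_0=\sup_v\big\{|D(v)-D(u)|-\kappa m(v-u)^2\big\},\qquad D_s=\sup_{|v-u|\leq s}|D(v)-D(u)|.
\]
Doob's inequality gives $\E D_s^2\leq Cms$. With $s_j=2^jm^{-1/3}$, and using $(x-a)^+\leq x^2/a$, we get
\[
\E Z_0\leq\E D_{s_0}+\sum_{j\geq0}\E(D_{s_{j+1}}-\kappa ms_j^2)^+\leq Cm^{1/3}+\sum_{j\geq0}C/s_j\leq Cm^{1/3}.
\]

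With $y=mu+D(u)-Q(u)/\lambda$ we have, for $0\leq i\leq m$,
\[
y-i+p_i/\lambda=mB(U_i)-\{D(U_i)-D(u)\}-\xi\{Q(U_i)-Q(u)\}.
\]
The last two terms together are at most $Y+2\kappa m(U_i-u)^2$ in absolute value, where $Y=Z_0+C\xi^2/m$. The left-hand side thus lies between $\kappa m(U_i-u)^2-Y$ and $Cm(U_i-u)^2+Y$. Further, $m(U_i-u)$ differs from $i-mu$ by at most $\|D\|$. The minimum of the left-hand side over $i$ therefore lies between $-Y$ and $Y+C(1+\|D\|)^2/m$. Subtracting this minimum gives $\delta_i(\lambda)$, and the lemma follows with $Z=2Z_0+C(1+\|D\|)^2/m$.
\end{proof}

\begin{lemma} \label{lem_typical}
Let $F$ be regular, and let the task be the function $h$. For every $\varepsilon>0$ there is a $K$ such that, for large $m$, with probability at least $1-\varepsilon$ all but $\varepsilon m$ of the slacks are at most $Km^{1/3}$. The same holds for the adjusted $p$-values if $r_m\geq m^{1/3}$ for large $m$. For uniform $F$ and the function $h$ it holds with $Km^{1/2}$.
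\end{lemma}

\begin{proof}
In the regular case, by Markov's inequality, it suffices to show that $g_i=O_P(m^{1/3})$ uniformly for $u=i/m$ in compact subsets of $(0,1)$. For the function $h$, Lemmas~\ref{lem_slack} and~\ref{lem_parabola} with $\xi=0$ give $g_i\leq Z+1$.

For the adjusted $p$-values, (\ref{eq_density}) shows that for fixed $s$ and large $m$ the number of $j$ with $|m/Q'(u)-1/p_j|\leq sm^{2/3}$ is binomial with mean at least $csr_mm^{-1/3}\geq cs$. Such a $j$ thus exists with probability at least $1-e^{-cs}$. Since $p_j=O(1/m)$, it has $j\leq i$ with probability tending to one. The same two lemmas then give $g_i\leq Z+Cs^2m^{1/3}+1$.

In the uniform case $g_i\leq\delta_i(1/m)+1\leq2\|D\|+1$ for all $i$.
\end{proof}

\section{Sorted $p$-values} \label{sec_sorted}

We say that a task has \emph{complexity} $a_m$ if two things hold. First, a deterministic algorithm that is correct on every sorted input takes time $O_P(a_m)$. Second, for every algorithm as in Lemma~\ref{lem_reads}, the expected number $N_m$ of reads given the $p$-values satisfies $a_m/N_m=O_P(1)$.

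\begin{theorem} \label{thm_sorted}
Let the $p$-values be a sorted independent sample from a fixed distribution $F$.
\begin{enumerate}
\item The function $h$ has complexity $m^{2/3}$ if $F$ is regular, and $m^{1/2}$ if $F$ is uniform.
\item Let $F$ be regular with $r_m/\log^4m\to\infty$, and fix $0<\alpha<1$. Then $h(\alpha)$ has complexity $m^{1/3}$, and $|R_\alpha|$ has complexity $\min(r_m^{1/2},m^{1/3})$.
\item For regular $F$ and fixed $0<\alpha<1$, the number of rejections of Hochberg's procedure can be found in time $O_P(\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Lemma~\ref{lem_rare} gives $\E V=O(m^{2/3})$ and $\E V=O(m^{1/2})$, respectively, so Lemma~\ref{lem_alg1} gives the upper bounds. The lower bounds follow from Lemmas~\ref{lem_reads} and~\ref{lem_typical}.

\emph{Part 2.} We first locate the supporting line. Since $r_m\to\infty$ we have $Q'(0+)=0$, so some $0<u<1$ solves $Q(u)+(1-u)Q'(u)=\alpha$. Let $\pi=\alpha/Q'(u)$, which is less than 1 by strict convexity. With $B$ as in the proof of Lemma~\ref{lem_parabola},
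\[
\eta_i-m\pi=\frac{mB(U_i)-D(U_i)}{1-p_i/\alpha}\qquad\text{if } p_i<\alpha.
\]
With probability tending to one the numerator is positive for all $p_i\geq\{Q(u)+\alpha\}/2$. For smaller $p_i$ the ratio is at least $-C\|D\|$, and for $i=\lceil mu\rceil$ it is $O_P(m^{1/2})$. Hence $\eta=m\pi+O_P(m^{1/2})$. In particular $\alpha$ is nontrivial with probability tending to one. Also $\beta=O_P(1)$. Lemma~\ref{lem_parabola} with $\lambda=\alpha/\eta$ yields
\begin{equation} \label{eq_level}
c(i-mu)^2/m-Z'\leq\delta_i\leq C(i-mu)^2/m+Z',\qquad Z'=O_P(m^{1/3}).
\end{equation}

Next we show that, for any sequence $w_0\geq1$,
\begin{equation} \label{eq_sum}
\sum_{i=1}^m\frac1{w_0+\delta_i}=O_P\big[\min\{(m/w_0)^{1/2},m^{1/3}\}\big].
\end{equation}
Given $K$, choose $K'$ so that $Z'\leq Km^{1/3}$ implies $\delta_i\geq c(i-mu)^2/(2m)$ for $|i-mu|>K'm^{2/3}$. These indices contribute the stated order, by comparison with an integral. The other $O(m^{2/3})$ indices contribute $O(m^{2/3}/w_0)$. They also contribute $O_P(m^{1/3})$, by Lemma~\ref{lem_rare} and $d_i\leq\delta_i$. The smaller of these two orders is at most their geometric mean $(m/w_0)^{1/2}$, which proves (\ref{eq_sum}). With $w_0=1$, Lemma~\ref{lem_alg2} gives the upper bound for $h(\alpha)$.

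For $|R_\alpha|$ we need the spacing of the numbers $\alpha/p_j$ near $\eta$. Condition on the $p$-values above $Q(u)/2$. They determine the minimum $\eta'$ of their own $\eta_i$. An index attaining the minimum in (\ref{eq_eta}) has $\delta_i=0$, so by (\ref{eq_level}) we have $\eta'=\eta$ with probability tending to one. The remaining $p$-values, of order $m$ in number, form an independent sample from $F$ restricted to $[0,Q(u)/2]$. By (\ref{eq_density}), the number of them with $\alpha/p_j$ in a given subinterval of $[\eta'/2,2\eta']$ of length $s$ is binomial with mean of order $sr_m/m$. Note that $m/r_m$ tends to infinity and is $o(m)$. For large $K$ and $m$, the following therefore hold with probability as close to one as desired:
\begin{enumerate}
\item[(a)] no $\alpha/p_j$ lies within $m/(Kr_m)$ of $\eta$;
\item[(b)] some $\alpha/p_j$ lies in $[\eta-Km/r_m,\eta-2]$, so that $j\notin R_\alpha$.
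\end{enumerate}
By (a), Algorithm 2 with early stopping ends while $w$ is still at least a constant multiple of $m/r_m$. Lemma~\ref{lem_alg2} and (\ref{eq_sum}) bound its time by $O_P\{\min(r_m^{1/2},m^{1/3})+\log^2m\}$, and the last term is negligible.

For the lower bounds, take $w=Km^{1/3}$ for $h(\alpha)$, and $w=K(m^{1/3}+m/r_m)$ for $|R_\alpha|$, with a sufficiently large new constant $K$. By Lemma~\ref{lem_slack}, (\ref{eq_level}) and (b), with probability as close to one as desired we have $g_i\leq w$ whenever $|i-mu|\leq c(mw)^{1/2}$. Since $w=o(m)$, there are of order $(mw)^{1/2}$ such indices. Lemma~\ref{lem_reads} then requires of order $(m/w)^{1/2}$ reads, as claimed.

\emph{Part 3.} We use the counting iteration that \citet{Madar2016} proposed for the Benjamini--Hochberg procedure. Let $\psi(j)=\#\{i\colon p_i\leq\alpha/(m-j+1)\}$, which takes one bisection to evaluate. Hochberg's procedure makes $r$ rejections, where $r$ is the largest $j\in\{0,\ldots,m\}$ with $\psi(j)\geq j$. Since $\psi$ is weakly increasing, $\psi(r)=r$, and the iterates of $\psi$ from $m$ decrease strictly until they reach $r$.

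The following statements hold with probability tending to one. We have $\psi(m)\leq(1-c)m$. For $r<j\leq\psi(m)$, the number $\psi(j)-r$ therefore counts the $p$-values in a subinterval of $[\alpha/(m+1),C/m]$ of length at most $C(j-r)/m^2$. Divide this range into $O(m)$ cells of length $m^{\rho-2}$. By (\ref{eq_density}) each has expected count $O(m^{-\rho})$, so by a union bound none contains more than a constant number $K$ of $p$-values. Thus $\psi(j)-r\leq K\{2+C(j-r)m^{-\rho}\}$. After a bounded number of iterations $j-r\leq3K$, and at most $3K$ more reach $r$.
\end{proof}

\section{Unsorted $p$-values} \label{sec_unsorted}

Sorting takes $\{1+o(1)\}m\log_2m$ comparisons. For regular $F$, exactly one third of this can be saved.

\begin{theorem} \label{thm_unsorted}
Let the $p$-values be an unsorted independent sample from a fixed regular $F$, and consider algorithms in the comparison model that are always correct.
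\begin{enumerate}
\item Every algorithm for the function $h$ has cost at least $\{\frac23-o_P(1)\}m\log_2m$, and some algorithm has cost $\{\frac23+o_P(1)\}m\log_2m$. If $F$ is instead uniform, the same holds with $\frac12$ in place of $\frac23$.
\item If $r_m\geq m^{1/3}$ for large $m$, both bounds with the constant $\frac23$ also hold for Hommel's adjusted $p$-values, whether listed by rank or by hypothesis.
\item Hochberg's adjusted $p$-values can be found at cost $O_P(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the order statistics, the input is a uniformly random permutation. All terms of the sum in Lemma~\ref{lem_comp} are nonnegative. Lemma~\ref{lem_typical} therefore gives the lower bounds for $h$ and for the adjusted $p$-values listed by rank.

For the upper bound in part 1 we use an incomplete sample sort \citep{Frazer1970}. Sort the first $s=\min(m,\lceil m^{2/3}\log^2m\rceil)$ inputs, and place each other input between them by bisection. This takes $\frac23m\log_2m+O(m\log\log m)$ comparisons, and shows which ranks belong to each of the resulting buckets. A given run of $t$ ranks avoids the first $s$ inputs with probability at most $e^{-ts/m}$. So with probability tending to one all buckets have size $O(ms^{-1}\log m)$. Now run Algorithm 1, sorting a bucket only when a rank in it is requested. There are $O_P(m^{2/3})$ requests, so the further cost is $O_P(m^{5/3}s^{-1}\log^2m)=O_P(m)$. For uniform $F$, use $m^{1/2}$ in place of $m^{2/3}$ in the choice of $s$.

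For part 2, let $k_0$ be the largest $k$ with $\alpha_k=p_m$. Since $p_{m-k+1}\to1$ in probability for each fixed $k$, we have $k_0\to\infty$ in probability. By (\ref{eq_adj}), $\tilde p_i=p_m$ whenever $k_0p_i\geq p_m$. Once $h$ is known, one comparison per hypothesis thus settles all but $o_P(m)$ hypotheses, and the others can be read in full. This gives the upper bound for both listings. Conversely, a list by hypothesis can be turned into a list by rank with $o_P(m\log m)$ comparisons, by setting aside the entries that equal the maximum and sorting the rest. So the lower bound also holds for both.

Hochberg's adjusted $p$-values are $\min_{j\geq i}(m-j+1)p_j$. A term can be smaller than $p_m$ only if $p_j<1/2$, and then only if $np_j<1$, where $n=\#\{i\colon p_i\geq1/2\}$. It therefore suffices to find $p_m$ and $n$, and to select and read the $p$-values that meet both conditions. By (\ref{eq_density}) there are $O_P(m^{1-2\rho})$ of them.
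\end{proof}

\section{Arbitrary distributions} \label{sec_any}

One might hope to make Algorithm 1 much slower by choosing an irregular $F$, or one that depends on $m$. We show that this fails unless the $p$-values span a superpolynomial range. The key is that few points can crowd near a supporting line, whatever $F$ is. The proof is a switching argument in the spirit of the isolation lemma of \citet{Mulmuley1987}. In this section the constants do not depend on $F$.

\begin{lemma} \label{lem_crowd}
For every $a>0$ there is a $C$ such that, for every continuous $F$, every $\lambda>0$ and every integer $w\geq1$,
\[
\Prob\big[\#\{i\colon\delta_i(\lambda)\leq w\}>Cw^2\log^2m\big]\leq m^{-a}.
\]
\end{lemma}

\begin{proof}
Let $K$ be a large constant. We may assume that $m$ is large and that $2Kw^2\log m\leq m$, since otherwise the claim is trivial. Give the sample a Poisson size with mean $m$. This size equals $m$ with probability at least $1/(e\sqrt m)$, so it suffices to bound the probability by $m^{-a-1}$ for the Poisson sample.

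Divide $[0,1]$ into consecutive cells $1,\ldots,N$ of equal $F$-probability, such that $\mu=m/N$ lies between $Kw^2\log m$ and $2Kw^2\log m$. Their counts $n_1,\ldots,n_N$ are independent Poisson variables with mean $\mu$. Add two more such variables, $n_0$ and $n_{N+1}$. Call a count typical if it is within $\tau=\{3(a+3)\mu\log m\}^{1/2}$ of $\mu$. For large $K$ we have $\tau\leq\mu$, and Chernoff's bound shows that all counts are typical except with probability $O(m^{-a-2})$. Let $s=2w+1$. Changing a typical count by $\pm s$ multiplies its Poisson probability by at least $1-s(\tau+s)/\mu$, which exceeds $0.9$ for large $K$.

For a nonempty cell $t$, let $Y_t$ be $n_0$ plus the maximum of $i-p_i/\lambda$ over the $p$-values in that cell. Fix a parity, and condition on the counts and contents of all cells of that parity. Let $n$ be the vector of the other counts. For a cell $t$ of the fixed parity, $Y_t$ is now a constant plus the sum of the entries of $n$ with index below $t$. Let $J(n)$ be the set of nonempty cells of the fixed parity whose $Y_t$ is within $w$ of the largest such value.

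Suppose that $n$ is typical and $|J(n)|\geq j$. Let $S$ be any nonempty subset of the first $j$ elements of $J(n)$. Form $n'$ by adding $s$ to $n_{t-1}$ and subtracting $s$ from $n_{t+1}$ for every $t\in S$. This raises $Y_t$ by $s$ for $t\in S$, and leaves it unchanged for the other cells of the fixed parity. Since $s=2w+1$, it follows that $J(n')=S$. The map $(n,S)\mapsto n'$ is therefore injective. At most $2j$ entries have changed, each by $\pm s$, so $n'$ is at least $0.81^j$ times as probable as $n$. Summing over $(n,S)$ gives
\[
(2^j-1)\,0.81^j\;\Prob\{n\text{ is typical and }|J(n)|\geq j\}\leq1.
\]
For $j$ a large multiple of $\log m$, this probability is at most $m^{-a-2}$.

Every $p_i$ with $\delta_i(\lambda)\leq w$ lies in a cell of $J$ for one of the two parities, and a typical cell holds at most $2\mu$ values. Except with probability $O(m^{-a-2})$ there are thus at most $4j\mu=O(w^2\log^2m)$ such $i$.
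\end{proof}

\begin{theorem} \label{thm_any}
For every $a>0$ there is a $C$ with the following property. For every $m\geq2$ and every continuous $F$ on $[0,1]$, with probability at least $1-1/m$ a sorted independent sample from $F$ either has $p_1<m^{-a}$, or is processed by Algorithm 1 in time at most $Cm^{2/3}\log^{5/3}m$.
\end{theorem}

\begin{proof}
Consider the grid of slopes $m^{-a-1}(1+1/m)^t\leq2$, $t=0,1,\ldots$, which has $O(m\log m)$ elements. By Lemma~\ref{lem_crowd}, with probability at least $1-1/m$ we have $\#\{i\colon\delta_i(\lambda)\leq4w\}\leq Cw^2\log^2m$ for all grid slopes and all integers $1\leq w\leq m^{1/3}$. Suppose that this holds and that $p_1\geq m^{-a}$.

Fix such a $w$ and let $\varepsilon=(w\log m/m)^{1/2}\leq1$. The slopes $\lambda_x=L(x)-L(x-1)$, $x=1,\ldots,m$, are weakly increasing and lie in $[m^{-a-1},1]$. Group the $x$ by the pair $(\lfloor\varepsilon x/w\rfloor,\lfloor\varepsilon^{-1}\log\lambda_x\rfloor)$. Both coordinates are monotone in $x$, so there are $O\{(m\log m/w)^{1/2}\}$ groups.

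Let $d_i<w$ and $x=i+w\leq m$. Let $y$ be the first element of the group of $x$, and $\lambda=\lambda_y$. Then $b(\lambda)=y-L(y)/\lambda$ and $p_i<L(x)\leq L(y)+e^\varepsilon\lambda(x-y)$. Therefore
\[
\delta_i(\lambda)\leq w+(e^\varepsilon-1)(x-y)\leq3w.
\]
Round $\lambda$ up to a grid slope $\lambda'$. An index $l$ that attains $b(\lambda')\geq0$ has $p_l/\lambda'\leq m$, so $b(\lambda')\leq b(\lambda)+1$ and $\delta_i(\lambda')\leq4w$. Counting over the groups, and adding the $w$ indices $i>m-w$, we obtain
\[
\#\{i\colon d_i<w\}\leq\min\big(m,\ Cw^{3/2}m^{1/2}\log^{5/2}m\big).
\]
This bound is trivial for $w>m^{1/3}$. Dividing by $w(w+1)$ and summing over all $w\geq1$ gives $V\leq Cm^{2/3}\log^{5/3}m$, and Lemma~\ref{lem_alg1} completes the proof.
\end{proof}

Because $C$ does not depend on $F$, the theorem also covers $p$-values that are independent with a common continuous distribution given a latent variable. An example is the two-groups model with equicorrelated normal test statistics and correlation in $[0,1)$.

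\section{Discussion}

In the worst case, the comparison sort and the linear pass of the existing shortcuts are both necessary for finding $h$. For a sample from a regular distribution, the pass can be shortened to order $m^{2/3}$ and one third of the comparisons can be saved, and neither gain can be increased. On such data exactness also has a computational price that worst-case bounds do not show. For beta-uniform mixtures, counting Hommel's rejections requires a positive power of $m$ reads, while logarithmic time suffices for Hochberg's.

The sublinear algorithms are most relevant when the order of the $p$-values is cheaper to obtain than their values. This happens when they are stored in a sorted index, or when they are a common monotone but expensive transformation of simple test statistics. We have not timed an implementation. The hull $L$ is also equivalent to the Grenander estimator of $f$, so part 1 of Theorems~\ref{thm_sorted} and~\ref{thm_unsorted} gives the optimal cost of that estimator under the same conditions.

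The lower bounds have three limitations. They do not apply to methods that trust the sampling model and may fail on atypical inputs. Theorem~\ref{thm_unsorted} charges $\log_2m$ for every use of a numerical value, so it does not bound the running time of methods such as bucket sorting. Finally, they concern the Simes local test. Algorithm 1 also supplies the column minima from which \citet{Meijer2017} calculate the robust variant of Hommel's procedure, but we have not determined the optimal cost of that variant.

\end{document}
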